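\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\G}{\mathcal{G}}
\newcommand{\adv}{\mathsf{a}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Buchi}{\mathrm{B\ddot{u}chi}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{A Dichotomy for Indistinguishability of Winning Objectives against an Adversary Who Plays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy for Indistinguishability of Winning Objectives}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The winning objective of a player in a game on a graph can be private information.
Nakanishi, Takata and Seki described which objectives remain candidates for an observer of the game,
and left the case of an adversary who is also a player for future work.
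We study an adversary who plays and who, in addition, knows the randomized strategy used for each objective.
We consider finite turn-based games with Muller objectives.
A choice of strategies is \emph{$K$-indistinguishable} if it wins the required objectives almost surely
and, as in differential privacy, the likelihoods of two objectives that remain candidates differ by a factor of at most $K$.
We prove a dichotomy.
If each user has at most $n\ge2$ possible objectives, then either no finite $K$ is achievable,
or every $K>n-1$ is achievable by finite-state strategies, however large the game is.
The constant $n-1$ is optimal, and deciding which alternative holds is $\PSPACE$-complete.
We also prove a sharp dichotomy for a probabilistic form of $k$-anonymity.
The results hold for any number of users if they may attach public messages to their moves.
A single user needs no messages.
\end{abstract}

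\section{Introduction}

A privacy guarantee should survive the publication of the method that provides it.
Differential privacy is designed in this way.
The adversary knows the randomized algorithm,
and yet the likelihoods of what he observes under two neighboring secrets differ by a factor of at most $K=e^\varepsilon$~\cite{DMNS06}.
A possibilistic guarantee only asks that several secrets remain consistent with the observation.
The distinction matters, because a secret can remain consistent while its likelihood becomes negligible.

Nakanishi, Takata and Seki~\cite{NTS23,NTS24} proposed to treat the \emph{purpose} of a user as her secret.
The user is a player in a game on a finite graph, and her purpose is her winning objective.
An adversary who knows the graph, the play and the winners can narrow her objective down to a set of candidates.
For example, if she wins, the candidates are the objectives that the play satisfies.
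Their adversary only observes, and the conclusion of~\cite{NTS23} names an adversary who takes part in the game as the next problem.
Moreover, their adversary knows nothing about how a strategy is chosen, except that a winning one is used when possible.
If he knew the choice, he could often discard further candidates or find that some are very unlikely.

In this paper, the adversary controls some of the vertices and knows the whole \emph{mechanism},
that is, the randomized strategy that each user follows for each of her possible objectives.
We call a mechanism $K$-indistinguishable if the required objectives are won almost surely and,
whatever the adversary does, the likelihoods of two candidates in the sense of~\cite{NTS23} differ by a factor of at most $K$.
An adversary who plays can prolong the interaction and collect a little evidence in every round.
One might therefore expect the best $K$ to grow with the size of the game, even when it is finite.
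We show that it does not.
For finite turn-based games with Muller objectives and at most $n\ge2$ possible objectives per user, we prove the following.
\begin{itemize}
\item Either no finite $K$ is achievable, or every $K>n-1$ is achieved by a finite-state mechanism (Theorem~\ref{thm:ind}).
Thus, if any finite privacy budget suffices, then $\varepsilon=\ln n$ suffices.
For two objectives, every $\varepsilon>0$ then suffices.
The constant $n-1$ is needed even when the adversary has no choices.
\item Under uniform priors, suppose that the users can win almost surely
while the adversary's confidence in any $k-1$ guesses stays below some constant less than $1$.
Then they can do so for every constant greater than $1-1/n$, and this is optimal (Theorem~\ref{thm:anon}).
\item Deciding whether some finite $K$ is achievable is $\PSPACE$-complete (Theorem~\ref{thm:complexity}).
\end{itemize}
When there are several users, we allow them to attach public messages to their moves.
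A single user needs no messages.

These results follow from one theorem about the beliefs of the adversary (Theorem~\ref{thm:main}).
It reduces the existence of a bound to a finite family of ordinary Muller games, one for each set of objectives not yet excluded.
If the users win these games, then with public messages they can keep the belief in every objective
either at zero or almost as high as its prior probability.
To do so, each user publicly maintains one \emph{suspect} objective, which carries all the excess belief.
If the users lose, a martingale argument defeats every mechanism with a finite bound, whatever memory it uses.

\paragraph*{Related work}
The closest work is~\cite{NTS23,NTS24}, from which we take the candidate sets.
Other possibilistic notions of secrecy in games include opacity~\cite{MPB11},
the synthesis of systems that hide the values of temporal formulas~\cite{KL22,KLS24},
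and the protection of preferences during the computation of an equilibrium~\cite{PKT25}.
These notions do not compare likelihoods.

Among quantitative approaches, identity concealment games~\cite{KOT21} keep a player close to a given reference strategy in Kullback--Leibler divergence.
In leakage games~\cite{ACKP18}, a defender and an attacker jointly select an information channel.
Optimal interactive differential privacy with one secret bit per party is studied in~\cite{KOV14}.
Verifying privacy of a \emph{given} system is undecidable in several settings~\cite{BCJSV20}.
In particular, it is undecidable whether the likelihood ratio between two states of a finite labelled Markov chain is bounded~\cite{CKMP20}.
Our problem asks whether strategies with a bounded ratio \emph{exist}, and it turns out to be decidable.
Our anonymity notion combines $k$-anonymity~\cite{Sw02} with the possible innocence of Reiter and Rubin~\cite{RR98}.

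We use three known ideas.
We describe strategies by splittings of beliefs, following Aumann and Maschler~\cite{AM95}.
The first splitting in our mechanism is Warner's randomized response~\cite{Wa65}.
Recursion over shrinking sets of possibilities is also what gives polynomial space for multi-environment Markov decision processes~\cite{VJJ23}.
To our knowledge, the dichotomies and the games that characterize them are new.

\paragraph*{Outline}
Section~\ref{sec:prel} fixes the model.
Section~\ref{sec:concept} defines indistinguishable and anonymous mechanisms and gives examples.
Section~\ref{sec:results} proves the dichotomies and the decidability results, and Section~\ref{sec:conclusion} concludes.
The complexity lower bound is proved in the Appendix.

\section{Preliminaries}\label{sec:prel}

\begin{definition}
A game arena is a tuple $\G=(P,V,(V_p)_{p\in P\cup\{\adv\}},v_0,E)$, where
\begin{itemize}
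\item $P$ is a finite nonempty set of users and $\adv\notin P$ is the adversary,
\item $V$ is a finite set of vertices, partitioned into the sets $V_p$,
\item $v_0\in V$ is the initial vertex, and
\item $E\subseteq V\times V$ is a set of edges such that every vertex has a successor.
\end{itemize}
\end{definition}

\paragraph*{Play and transcript}
A \emph{play} is an infinite path in $\G$. It starts at $v_0$ unless we say otherwise.
Let $M$ be a finite set of \emph{messages} containing a blank symbol.
A \emph{move} from $v$ consists of a successor of $v$ and a message, and it is chosen by the owner of $v$.
The adversary always uses the blank message.
A \emph{transcript} is the initial vertex followed by a finite or infinite sequence of moves.
Everybody, including the adversary, sees the whole transcript.
For an infinite transcript, $\rho$ denotes its play and $h_i$ its prefix with $i$ moves.

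\paragraph*{Objective}
Let $\Inf(\rho)$ be the set of vertices that occur infinitely often in $\rho$.
A \emph{Muller objective} is a set of the form $\{\rho\mid\Inf(\rho)\in\mathcal F\}$ with $\mathcal F\subseteq 2^V$.
Membership in it does not depend on any finite prefix of the play.
An example is $\Buchi(U)=\{\rho\mid \Inf(\rho)\cap U\neq\varnothing\}$.
For complexity statements, an objective is given by a Boolean formula over the atoms ``$v\in\Inf(\rho)$''.
B\"uchi, co-B\"uchi, parity, Rabin, Streett and explicitly listed Muller objectives all have such formulas of polynomial size.

\begin{theorem}[\cite{GH82,Zi98,HD05}]\label{thm:muller}
Consider a two-player game on a finite arena in which one player has a Muller objective and the other has its complement.
Every vertex is winning for exactly one player.
Each player has a computable deterministic finite-memory strategy that wins from all her winning vertices.
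The winning vertices can be computed in polynomial space,
and in polynomial time if the objective is a Boolean combination of a fixed number of B\"uchi objectives.
\qed
\end{theorem}

\paragraph*{Strategy and mechanism}
Each user $p$ has a secret \emph{type} in a finite nonempty set $\Theta_p$.
These sets are disjoint, and their union is $\Theta$.
We put $N=|\Theta|$, and $n\ge2$ denotes an upper bound on the sizes $|\Theta_p|$.
A \emph{type profile} is a tuple $t\in\prod_p\Theta_p$.

A strategy of $p$ maps each finite transcript ending in $V_p$ to a probability distribution on moves.
A \emph{mechanism} consists of a message set $M$ and a strategy $\sigma_\theta$ of $p$ for each $p\in P$ and $\theta\in\Theta_p$.
Hence a user knows only her own type, and the users share no secret randomness.
A mechanism is \emph{silent} if $M$ contains only the blank.
It is \emph{finite-state} if each $\sigma_\theta$ is implemented by a finite automaton that reads the moves
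and whose outputs and state changes may be randomized.

A strategy $\tau$ of the adversary maps finite transcripts ending in $V_\adv$ to successors.
We take $\tau$ to be deterministic, since all our guarantees are preserved by mixing over $\tau$.
A mechanism, a strategy $\tau$ and a profile $t$ determine a probability measure $\Prob^\tau_t$ on infinite transcripts.

\paragraph*{Belief}
For $\theta\in\Theta_p$, let $\ell_\theta(h)$ be the product of the probabilities that $\sigma_\theta$ gives to the moves of $p$ in $h$.
If $h$ is consistent with $\tau$, then $\Prob^\tau_t(h)=\prod_p\ell_{t_p}(h)$.
A \emph{prior} $\pi=(\pi_p)_{p\in P}$ consists of a distribution on each $\Theta_p$.
We write $\pi(\theta)$ for $\pi_p(\theta)$ when $\theta\in\Theta_p$, and call $\pi$ \emph{positive} if all these numbers are positive.
Let $\Prob^\tau$ be the law of the transcript when the types are drawn independently from $\pi$.
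Given a transcript $h$ of positive probability, the types are still independent, and their distributions are the \emph{beliefs}
\[
 b^h_p(\theta)=\frac{\pi(\theta)\,\ell_\theta(h)}{\sum_{\theta'\in\Theta_p}\pi(\theta')\,\ell_{\theta'}(h)}\qquad(\theta\in\Theta_p).
\]
Only the moves of $p$ change $b_p^h$. As for priors, we often omit the subscript $p$.
By martingale convergence~\cite{Du19}, $b^{h_i}$ converges $\Prob^\tau$-almost surely to a limit $b^\infty$,
which gives the conditional law of the types given the infinite transcript.
Consequently, for every profile $t$ of positive prior probability,
\begin{equation}\label{eq:density}
 \frac{d\Prob^\tau_t}{d\Prob^\tau}=\prod_{p\in P}\frac{b^\infty(t_p)}{\pi(t_p)}.
\end{equation}

We will specify mechanisms by \emph{splitting}~\cite{AM95}.
Suppose that $p$ is to move and her current belief is a convex combination $b_p=\sum_j\lambda_j\beta_j$
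of distributions indexed by distinct moves $j$.
Let each type $\theta$ with $b_p(\theta)>0$ choose $j$ with probability $\lambda_j\beta_j(\theta)/b_p(\theta)$.
Then move $j$ has conditional probability $\lambda_j$ under $\Prob^\tau$, and after it the belief about $p$ is $\beta_j$.

\section{Indistinguishable Mechanism and Related Anonymity}\label{sec:concept}

A \emph{privacy game} consists of an arena, the sets $\Theta_p$, a Muller objective $O_\theta$ for each type $\theta$,
and a set $R\subseteq\Theta$ of types that are required to win.
For a play $\rho$, the two \emph{candidate sets} of user $p$ are
\[
 C^+_p(\rho)=\{\theta\in\Theta_p\mid\rho\in O_\theta\},\qquad
 C^-_p(\rho)=\{\theta\in\Theta_p\setminus R\mid\rho\notin O_\theta\}.
\]
The first applies when the adversary learns that $p$ has won, and the second when he learns that she has lost.
If $R$ consists of the types that have a winning strategy,
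these are the candidate sets of~\cite{NTS23} for an adversary who knows the play, the arena and the winners,
restricted to the listed objectives.

\paragraph*{$K$-indistinguishable mechanism}
\begin{definition}\label{def:ind}
Let $K\ge1$. A mechanism is \emph{$K$-indistinguishable} if the following hold
for every adversary strategy $\tau$, profile $t$ and user $p$.
\begin{enumerate}
\item If $t_p\in R$, then $\Prob^\tau_t(\rho\in O_{t_p})=1$.
\item Let $\theta\in\Theta_p$, and let $X$ be a measurable set of infinite transcripts
such that $t_p$ and $\theta$ lie in a common candidate set of the play of each of them.
Then $\Prob^\tau_t(X)\le K\cdot\Prob^\tau_{t[p\mapsto\theta]}(X)$.
\end{enumerate}
\end{definition}

Condition~2 is the inequality of $(\ln K)$-differential privacy, imposed wherever the two types are both candidates.
Imposing it for all $X$ would force every strategy of $p$ to win all her required objectives at once.
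The types of the other users are fixed in Condition~2, so the guarantee also holds against an adversary who knows them.

\begin{lemma}\label{lem:belief}
Take the uniform prior. A mechanism is $K$-indistinguishable if and only if,
for every $\tau$, the following hold $\Prob^\tau$-almost surely for all $p$:
\begin{enumerate}
\item every $\theta\in\Theta_p$ with $b^\infty(\theta)>0$ lies in $C^+_p(\rho)\cup C^-_p(\rho)$, and
\item $b^\infty(\theta)\le K\,b^\infty(\theta')$ whenever $\theta,\theta'$ lie in a common candidate set of $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:density}), the density of $\Prob^\tau_t$ is $\prod_q b^\infty(t_q)$ times a constant that does not depend on $t$.
Each condition of Definition~\ref{def:ind} is equivalent to the corresponding almost-sure statement about these densities.
Summing over the types of the users other than $p$ gives the conditions of the lemma.
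Multiplying by $\prod_{q\ne p}b^\infty(t_q)$ gives the converse.
\qed
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  us/.style={circle,draw,minimum size=0.7cm,inner sep=0pt},
  ad/.style={rectangle,draw,minimum size=0.65cm,inner sep=1pt}]
 \node[us] (u) at (0,0.6) {$u$};
 \node[ad] (a) at (1.7,0.6) {$a$};
 \node[ad] (s1) at (0,-0.8) {$y_1$};
 \node[ad] (s12) at (1.7,-0.8) {$y_{12}$};
 \draw[->] (-0.9,0.6) to (u);
 \draw[->] (u) to[bend left=20] (a);
 \draw[->] (a) to[bend left=20] (u);
 \draw[->] (u) to (s1);
 \draw[->] (a) to (s12);
 \node at (0.85,-1.9) {(a)};
 \begin{scope}[xshift=5.2cm]
 \node[us] (u1) at (0,0) {$u_1$};
 \node[ad] (a1) at (1.5,1.15) {$a_1$};
 \node[us] (u2) at (3,0) {$u_2$};
 \node[ad] (a2) at (1.5,-1.15) {$a_2$};
 \node[ad] (y12) at (1.5,0) {$y_{12}$};
 \node[ad] (y1) at (-1.3,0) {$y_1$};
 \node[ad] (y2) at (4.3,0) {$y_2$};
 \draw[->] (0,0.9) to (u1);
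 \draw[->] (u1) to (a1);
 \draw[->] (a1) to (u2);
 \draw[->] (u2) to (a2);
 \draw[->] (a2) to (u1);
 \draw[->] (a1) to (y12);
 \draw[->] (a2) to (y12);
 \draw[->] (u1) to (y1);
 \draw[->] (u2) to (y2);
 \node at (1.5,-1.9) {(b)};
 \end{scope}
\end{tikzpicture}
\caption{Two arenas with one user, who owns the circles. The adversary owns the squares.
Each of $y_1,y_2,y_{12}$ has a self-loop, which is not drawn.}
\label{fig:ex}
\end{figure}

\begin{example}\label{ex:pump}
In Figure~\ref{fig:ex}(a), let $\Theta=R=\{1,2\}$, $O_1=\Buchi(\{y_1,y_{12}\})$ and $O_2=\Buchi(\{u,y_{12}\})$.
Suppose that type~1 moves to $y_1$ with probability $1/2$ at each visit to $u$, and type~2 never does.
Both win almost surely, and reaching $y_{12}$ never rules out either type.

Nevertheless, no mechanism is $K$-indistinguishable for a finite $K$.
Let $q_j(\theta)$ be the probability that type $\theta$ visits $a$ at least $j$ times when the adversary always returns to $u$.
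Winning requires $q_j(2)=1$ and $q_j(1)\to0$.
An adversary who moves to $y_{12}$ at the $j$-th visit forces $K\,q_j(1)\ge1$.
So keeping all candidates possible does not suffice to bound the ratio.
\end{example}

\begin{example}\label{ex:alt}
In Figure~\ref{fig:ex}(b), let $\Theta=R=\{1,2\}$ and $O_i=\Buchi(\{y_i,y_{12}\})$.
For $K>1$, let type $i$ move to $y_i$ with probability $1-1/K$ at each visit to $u_i$ and otherwise follow the cycle.
Both types win almost surely.
The likelihood ratio on the cycle alternates between $1/K$ and $1$, so the mechanism is $K$-indistinguishable.

The value $K=1$ is not achievable.
It would require both types to reach each successive adversary vertex of the cycle with the same probability.
Only one type can leave at each user vertex, so neither would ever leave, and both would lose if the adversary stayed on the cycle.
\end{example}

\paragraph*{Anonymous mechanism}
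A user may only want to avoid being identified, without protecting every candidate.

\begin{definition}\label{def:anon}
Let $k\ge2$ and $\gamma\le1$, and take the uniform prior.
A mechanism is \emph{$(k,\gamma)$-anonymous} if, for every $\tau$, every type wins almost surely and,
$\Prob^\tau$-almost surely, any set of at most $k-1$ types of one user has total belief at most $\gamma$ under $b^\infty$.
\end{definition}

\begin{example}\label{ex:star}
Let $2\le k\le n$. A single user moves once, from $v_0$ to one of $n-k+1$ sinks.
She has $k-1$ \emph{common} types, which win at every sink, and for each sink one type that wins only there.
Let $R=\Theta$.
If the common types choose uniformly, the mechanism is $(k,1-1/n)$-anonymous, and for $k=2$ it is $(n-1)$-indistinguishable.

Neither constant can be improved.
Fix a common type $\theta$. Its limit belief has expectation $1/n$, so it is at most $1/n$ with positive probability.
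Only $k-1$ other types win at the sink reached, and they then carry belief at least $1-1/n$.
For $k=2$, type $\theta$ reaches some sink with probability at most $1/(n-1)$, while the type of that sink reaches it with probability $1$.
Hence $K\ge n-1$.
\end{example}

\paragraph*{Specification on beliefs}
We treat both notions through one general kind of requirement.
A \emph{support} is a set $S\subseteq\Theta$ such that $S_p=S\cap\Theta_p$ is nonempty for every $p$.
We write $S[p\mapsto A]$ for the support obtained by replacing $S_p$ with $A$.
For beliefs $b$, let $\supp(b)=\{\theta\mid b(\theta)>0\}$.
A \emph{specification} is a family $W=(W_S)_S$ of Muller objectives, one for each support.
Informally, $W_S$ contains the plays on which it is acceptable that exactly the types in $S$ remain plausible.

\begin{definition}\label{def:respect}
Let $g\ge2$. A support $S$ is a \emph{$g$-cluster} of $b$ if, for every $p$,
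\[
 b(\theta)>0\quad\text{and}\quad b(\theta)\ge g\cdot b(\theta')
 \qquad\text{for all }\theta\in S_p\text{ and }\theta'\in\Theta_p\setminus S_p .
\]
A mechanism \emph{$g$-respects} $W$ under a prior if, for every $\tau$,
it holds $\Prob^\tau$-almost surely that $\rho\in W_S$ for every $g$-cluster $S$ of $b^\infty$.
\end{definition}

The requirement becomes weaker as $g$ grows.
It says that the play must be acceptable for an adversary who disregards types that are far less likely than the others.

\section{Dichotomy and Decidability Results}\label{sec:results}

Fix an arena, the sets $\Theta_p$ and a specification $W$.
By induction on $|S|$, we define for each support $S$ a two-player Muller game $\Gamma_S$ and a set $\Win_S\subseteq V$.
For $\theta\in S_p$, let
\[
 \Cov^S_\theta=\bigl\{v\in V_p \bigm| \exists w,A.\ (v,w)\in E,\ \theta\in A\subsetneq S_p,\ w\in\Win_{S[p\mapsto A]}\bigr\}.
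\]
At such a vertex, we say that $\theta$ is \emph{covered}: it can leave for a smaller support together with the other types in $A$.
Let $T^S=\bigcup_{p}\bigcap_{\theta\in S_p}\Cov^S_\theta$ be the set of vertices at which all types of the owner are covered.

The game $\Gamma_S$ is played between the coalition of all users and the adversary.
Its arena is $\G$, except that the only edge from a vertex in $T^S$ is a self-loop.
The coalition wins a play $\rho$ if
\begin{itemize}
\item[(W1)] $\rho\in W_S$, or
\item[(W2)] there is a user $p$ such that $\rho$ visits $\Cov^S_\theta$ infinitely often for every $\theta\in S_p$.
\end{itemize}
In particular, the coalition wins every play that reaches $T^S$.
Let $\Win_S$ be the set of vertices from which the coalition wins $\Gamma_S$.

\begin{theorem}\label{thm:main}
For every finite arena and specification $W$, the following are equivalent.
\begin{itemize}
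\item[(a)] For some positive prior and some finite $g$, some mechanism $g$-respects $W$.
\item[(b)] $v_0\in\Win_\Theta$.
\item[(c)] For every positive rational prior $\pi$ and rational $0<\eta<1$,
there is a finite-state mechanism with the following properties against every $\tau$.
After every finite transcript of positive probability, the belief in each type $\theta$ is either $0$ or at least $(1-\eta)\pi(\theta)$.
Almost surely, $\rho\in W_{\supp(b^\infty)}$.
\end{itemize}
If (b) holds, the mechanism in (c) can be computed.
\end{theorem}

We prove the two main implications as Lemmas~\ref{lem:suff} and~\ref{lem:nec}.

\paragraph*{Construction of a mechanism}
Fix $\pi$ and $\eta$ as in (c). Put $c(\theta)=(1-\eta)\pi(\theta)$ and $c(A)=\sum_{\theta\in A}c(\theta)$.
For $s\in A\subseteq\Theta_p$, define a distribution on $\Theta_p$ by
\[
 \beta_{A,s}=c_A+(1-c(A))\,e_s .
\]
Here $c_A$ equals $c$ on $A$ and $0$ elsewhere, and $e_s$ is the point mass at $s$.
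Every type in $A$ receives its guaranteed share, and the \emph{suspect} $s$ receives the rest.
Note that $1-c(A)\ge\eta$.

\begin{lemma}\label{lem:split}
Let $B\subseteq\Theta_p$.
\begin{enumerate}
\item $\pi_p=\sum_{s\in\Theta_p}\pi(s)\,\beta_{\Theta_p,s}$.
\item If $s\in A\subsetneq B$, then
\begin{equation}\label{eq:split}
 \beta_{B,s}=\frac{1-c(B)}{1-c(A)}\,\beta_{A,s}+\sum_{s'\in B\setminus A}\frac{c(s')}{1-c(A)}\,\beta_{B,s'} .
\end{equation}
This is a convex combination whose first coefficient is at least $\eta$.
\item Suppose that each $s\in B$ is given a set $A_s$ with $s\in A_s\subsetneq B$.
Then each $\beta_{B,s}$ is a rational convex combination of the distributions $\beta_{A_{s'},s'}$ with $s'\in B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~1 follows from $\beta_{\Theta_p,s}=(1-\eta)\pi_p+\eta e_s$.
For Part~2, the coefficients sum to $1$, and the first is at least $1-c(B)\ge\eta$.
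After multiplication by $1-c(A)$, the right-hand side of (\ref{eq:split}) is
\begin{align*}
 &(1-c(B))\bigl(c_A+(1-c(A))e_s\bigr)+c(B\setminus A)\,c_B+(1-c(B))\,c_{B\setminus A}\\
 &\qquad=(1-c(A))\bigl(c_B+(1-c(B))e_s\bigr),
\end{align*}
as required.
For Part~3, let $Y$ and $Z$ be the matrices with rows $\beta_{B,s}$ and $\beta_{A_s,s}$ for $s\in B$.
Part~2 gives $Y=\Lambda Z+DY$, where $\Lambda$ and $D$ are nonnegative rational matrices,
the rows of $\Lambda+D$ sum to $1$, and the rows of $D$ sum to at most $1-\eta$.
Thus $Y=(I-D)^{-1}\Lambda Z$.
The matrix $(I-D)^{-1}\Lambda=\sum_{j\ge0}D^j\Lambda$ is rational and nonnegative, and its rows sum to $1$.
\qed
\end{proof}

\begin{lemma}\label{lem:suff}
In Theorem~\ref{thm:main}, (b) implies (c), and the mechanism can be computed.
\end{lemma}
\begin{proof}
For each support $S$, fix a finite-memory winning strategy $f_S$ of the coalition in $\Gamma_S$.
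The mechanism has a public state.
It consists of a support $S$, the memory of $f_S$, and a suspect $s_p\in S_p$ for every user who has already moved.
Initially $S=\Theta$. We maintain two invariants.
\begin{itemize}
\item The belief about $p$ is $\beta_{S_p,s_p}$ if $p$ has moved, and $\pi_p$ otherwise. In the latter case $S_p=\Theta_p$.
\item The part of the play since $S$ took its current value starts in $\Win_S$ and follows $f_S$ in $\Gamma_S$.
\end{itemize}
Every message of $p$ is a pair $(A,s')$.
It sets $S_p$ to $A$ and $s_p$ to $s'$, and the belief after it is $\beta_{A,s'}$.
If $S$ changes, the strategy for the new support is started at the new vertex.

Suppose that the play is at $v\in V_p$, and write $B=S_p$ and $s=s_p$.
User $p$ splits $\beta_{B,s}$ by one of three rules.
\begin{itemize}
\item[(R1)] Let $v\in T^S$. For each $s'\in B$, fix witnesses $w_{s'},A_{s'}$ for $v\in\Cov^S_{s'}$.
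She uses Part~3 of Lemma~\ref{lem:split}.
For the term $\beta_{A_{s'},s'}$, she moves to $w_{s'}$ and announces $(A_{s'},s')$.
\item[(R2)] Let $v\in\Cov^S_s\setminus T^S$, with fixed witnesses $w,A$. She uses (\ref{eq:split}).
For the term $\beta_{A,s}$, she moves to $w$ and announces $(A,s)$.
For a term $\beta_{B,s'}$, she moves as $f_S$ prescribes and announces $(B,s')$.
\item[(R3)] Otherwise, she moves as $f_S$ prescribes and announces $(B,s)$.
\end{itemize}
At her first move, she splits $\pi_p$ by Part~1 of Lemma~\ref{lem:split} and then splits each term by the applicable rule.
Terms that give the same move have the same belief, and they are merged.

The rules preserve both invariants.
The probabilities are rational and depend only on the type, the vertex and the public state.
So the mechanism is finite-state and computable.
The first invariant gives the bound on beliefs.

The support can only shrink, so it has a final value $S$ along each transcript, and $\supp(b^\infty)=S$.
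Rule (R1) always changes the support.
Hence a suffix of the play avoids $T^S$ and follows $f_S$ from $\Win_S$, and so it satisfies (W1) or (W2).

Suppose that (W2) holds for a user $p$. Then (R2) is applied infinitely often.
Otherwise $s_p$ would eventually be constant, and the infinitely many visits to $\Cov^S_{s_p}$ would each trigger (R2).
Apart from first moves, each application of (R2) changes the support with conditional probability at least $\eta$.
The support changes at most $N$ times, so by the conditional Borel--Cantelli lemma~\cite{Du19},
(R2) is almost surely applied only finitely often.
Therefore (W1) holds almost surely, that is, $\rho\in W_S$.
\qed
\end{proof}

\paragraph*{Necessity of the games}
Fix $g_0\ge2$.
Call a pair $(v,b)$ \emph{feasible} if, in the arena with initial vertex $v$, some mechanism $g_0$-respects $W$ under the prior $b$.
This prior need not be positive.

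Feasibility is inherited along transcripts.
Suppose that a mechanism shows $(v,b)$ to be feasible,
and that $h$ ends at $w$ and has positive probability against some adversary strategy.
Then the continuation of the mechanism after $h$ shows $(w,b^h)$ to be feasible.
Indeed, the adversary can follow $h$ and then switch to any strategy.
Conditioned on $h$, the limit beliefs are those of the continuation under the prior $b^h$, and each $W_S$ ignores the prefix.

\begin{lemma}\label{lem:nec}
There are finite numbers $g_0\le g_1\le\dots\le g_N$ with the following property for each $r$.
If $(v,b)$ is feasible and $S$ is a $g_r$-cluster of $b$ with $|S|\le r$, then $v\in\Win_S$.
\end{lemma}
\begin{proof}
We use induction on $r$. The case $r=0$ is vacuous.
Let $r\ge1$, and put $H=g_{r-1}$ and $Q=2NH^N$.
There are finitely many supports, so it suffices to find a suitable constant for one support $S$ with $|S|=r$.

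By Theorem~\ref{thm:muller}, the adversary has a finite-memory strategy $\tau$ that wins $\Gamma_S$ from every vertex outside $\Win_S$.
Let $\mathcal H$ be the finite graph of pairs (vertex, memory state) that are reachable from those vertices under $\tau$ and arbitrary user moves.
No vertex of $T^S$ occurs in $\mathcal H$, so all user moves of $\G$ are present at its nodes.
Every infinite path in $\mathcal H$ violates both (W1) and (W2).

Let $C$ be a strongly connected component of $\mathcal H$.
For every user $p$, there is a type $s_p\in S_p$ such that
\begin{equation}\label{eq:uncovered}
 \text{no vertex occurring in $C$ belongs to }\Cov^S_{s_p}.
\end{equation}
If $C$ contains a cycle, this holds because a path that visits all nodes of $C$ infinitely often violates (W2).
Otherwise $C$ is a single node, and it holds because the vertex of that node is not in $T^S$.

Let the \emph{height} $d\ge1$ of $C$ be the largest number of components met by a path starting in $C$.
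We prove the following by induction on $d$.
\begin{quote}
If $v$ occurs in $C$ and $(v,b)$ is feasible, then $S$ is not an $HQ^d$-cluster of $b$.
\end{quote}
This proves the lemma, because every vertex outside $\Win_S$ occurs in $\mathcal H$ and the heights are bounded.
Suppose that the statement fails.
Take a mechanism that shows $(v,b)$ to be feasible.
Let the adversary follow $\tau$ from a node of $C$ with vertex $v$, ignoring messages.

\smallskip\noindent\emph{Step 1: choice of one transcript.}
Consider $\Prob^\tau_s$ for the profile $s=(s_p)_p$ from (\ref{eq:uncovered}).
For $\theta\in\Theta_p$, the ratio $\ell_\theta(h_i)/\ell_{s_p}(h_i)$ is a nonnegative supermartingale under $\Prob^\tau_s$ with initial value $1$.
By the maximal inequality~\cite{Du19}, it ever exceeds $2N$ with probability at most $1/(2N)$.
So with probability at least $1/2$, none of these $N$ ratios ever exceeds $2N$.

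All $b(s_p)$ are positive, so $\Prob^\tau_s$ is absolutely continuous with respect to $\Prob^\tau$.
Together with (\ref{eq:density}), this shows that the following hold $\Prob^\tau_s$-almost surely:
all prefixes have positive $\Prob^\tau_s$-probability; the beliefs converge; $b^\infty(s_p)>0$ for all $p$;
and $\rho\in W_{S'}$ for every $g_0$-cluster $S'$ of $b^\infty$.
Fix one transcript that has these properties and on which no ratio exceeds $2N$.

Write $v^i$ and $b^i$ for the vertex and the beliefs after $i$ moves.
Each pair $(v^i,b^i)$ is feasible, and $b^i(s_p)>0$.
Since $S$ is an $HQ^d$-cluster of $b$, for all $i$ and all $\theta\in\Theta_p\setminus S_p$ we have
\begin{equation}\label{eq:out}
 b^i(\theta)\le\frac{2N}{HQ^d}\,b^i(s_p)=\frac{H^{-N}}{HQ^{d-1}}\,b^i(s_p).
\end{equation}

\smallskip\noindent\emph{Step 2: no type in $S$ falls far below $s_p$.}
Let $i^*\le\infty$ be the first time at which the corresponding path in $\mathcal H$ is outside $C$.
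We claim that for every finite $i\le i^*$ and every $p$, either $p$ has not yet moved or
\begin{equation}\label{eq:in}
 b^i(\theta)\ge H^{-N}\,b^i(s_p)\qquad\text{for all }\theta\in S_p .
\end{equation}
A user who has not moved still has her initial belief.
So by (\ref{eq:out}), the claim at time $i$ implies that $S$ is an $HQ^{d-1}$-cluster of $b^i$.

The claim holds at time $0$. Assume it at a time $i<i^*$.
Only the belief about the user who moves can change, so let $v^i\in V_p$.
Put $x(\theta)=b^{i+1}(\theta)/b^{i+1}(s_p)$ for $\theta\in\Theta_p$,
and suppose that $x(\theta^*)<H^{-N}$ for some $\theta^*\in S_p$.
The $N$ disjoint intervals $[H^{-j},H^{-j+1})$ with $1\le j\le N$ do not contain $x(s_p)=1$.
Hence one of them contains no value of $x$. For this $j$, let
\[
 A=\{\theta\in\Theta_p\mid x(\theta)\ge H^{-j+1}\}.
\]
Then $s_p\in A$ and $\theta^*\notin A$, and $A\subseteq S_p$ by (\ref{eq:out}).
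The empty interval separates $A$ from the other types of $p$ by a factor of at least $H$.
The beliefs about the other users have not changed.
Therefore $S[p\mapsto A]$ is an $H$-cluster of $b^{i+1}$, and it has fewer than $r$ elements.
The induction hypothesis on $r$ gives $v^{i+1}\in\Win_{S[p\mapsto A]}$.
Thus $v^i\in\Cov^S_{s_p}$, which contradicts (\ref{eq:uncovered}). The claim follows.

\smallskip\noindent\emph{Step 3: contradiction.}
If $i^*$ is finite, then $(v^{i^*},b^{i^*})$ is feasible and $S$ is an $HQ^{d-1}$-cluster of $b^{i^*}$.
The node reached lies in a component of height at most $d-1$, contrary to the induction hypothesis on $d$.
If $i^*=\infty$, we pass to the limit in (\ref{eq:out}) and (\ref{eq:in}).
Since $b^\infty(s_p)>0$ for all $p$, the support $S$ is an $H$-cluster of $b^\infty$, and hence a $g_0$-cluster.
So $\rho\in W_S$, although every infinite path in $\mathcal H$ violates (W1).
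\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The set $\Theta$ is a $g$-cluster of a positive prior for every $g$.
So Lemma~\ref{lem:nec} shows that (a) implies (b). Lemma~\ref{lem:suff} shows that (b) implies (c).
For a mechanism as in (c), every positive limit belief is at least $\delta=(1-\eta)\min_\theta\pi(\theta)$.
For $g=2/\delta$, the only $g$-cluster of $b^\infty$ is $\supp(b^\infty)$. Hence (c) implies (a).
\qed
\end{proof}

We now apply Theorem~\ref{thm:main} to the two privacy notions.

\begin{theorem}\label{thm:ind}
Consider a privacy game with at most $n\ge2$ types per user.
If it has a $K$-indistinguishable mechanism for some finite $K$,
then it has a finite-state $K$-indistinguishable mechanism for every $K>n-1$.
If there is only one user, this mechanism can be chosen silent.
The constant $n-1$ cannot be replaced by a smaller one.
\end{theorem}
\begin{proof}
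Take the uniform prior and the specification
\begin{equation}\label{eq:spec}
 W_S=\bigl\{\rho\bigm|\forall p\in P.\ S_p\in\{C^+_p(\rho),\ C^-_p(\rho),\ C^+_p(\rho)\cup C^-_p(\rho)\}\bigr\}.
\end{equation}
Each $W_S$ is a Boolean combination of the $O_\theta$, so it is a Muller objective.

A $K_0$-indistinguishable mechanism $2K_0$-respects $W$.
Indeed, almost surely the two conditions of Lemma~\ref{lem:belief} hold.
Let $S$ be a $2K_0$-cluster of $b^\infty$.
By the first condition, $S_p\subseteq C^+_p(\rho)\cup C^-_p(\rho)$.
By the second, $S_p$ contains every candidate set that it meets.
So $\rho\in W_S$, and (a) of Theorem~\ref{thm:main} holds.

Given $K>n-1$, choose a rational $\eta\in(0,1)$ with $n/(1-\eta)-1\le K$, and take the mechanism in (c).
Almost surely, the types of $p$ with positive limit belief form a union of candidate sets.
This gives the first condition of Lemma~\ref{lem:belief}.
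Two distinct types in a common candidate set either both have limit belief $0$,
or both have limit belief at least $\delta=(1-\eta)/n$.
In the latter case their ratio is at most $(1-\delta)/\delta\le K$.
So the mechanism is $K$-indistinguishable.

A single user can keep her messages in her private memory and publish only the successors.
An adversary strategy in the silent game is a strategy that ignores messages,
and against it each type induces the same law of the play as before.
Both conditions of Definition~\ref{def:ind} are therefore inherited.
The resulting finite automaton defines a strategy in the sense of Section~\ref{sec:prel},
by conditioning its next output on the play so far.

Example~\ref{ex:star} with $k=2$ shows that $n-1$ is optimal.
\qed
\end{proof}

Example~\ref{ex:alt} shows that the inequality $K>n-1$ must be strict when $n=2$.
In that example, $\Cov^\Theta_i=\{u_i\}$, and the coalition wins $\Gamma_\Theta$ by staying on the cycle.
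The cycle is bad for both types but satisfies (W2).
In Example~\ref{ex:pump}, we have $\Win_{\{2\}}=\varnothing$, so type~2 is never covered, and the adversary wins by always returning to $u$.

\begin{theorem}\label{thm:anon}
Consider a privacy game with at most $n$ types per user, and let $2\le k\le n$.
If it has a $(k,\gamma)$-anonymous mechanism for some $\gamma<1$,
then it has a finite-state $(k,\gamma)$-anonymous mechanism for every $\gamma$ with $1-1/n<\gamma<1$.
If there is only one user, this mechanism can be chosen silent.
The constant $1-1/n$ cannot be replaced by a smaller one.
\end{theorem}
\begin{proof}
Let $W_S=\bigcap_{\theta\in S}O_\theta$ if $|S_p|\ge k$ for all $p$, and $W_S=\varnothing$ otherwise.
Take a $(k,\gamma_0)$-anonymous mechanism with $\gamma_0<1$, and let $g>n/(1-\gamma_0)$.
Almost surely, the following holds for every $g$-cluster $S$ of $b^\infty$.
All types in $S$ win, by (\ref{eq:density}).
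Moreover, $S_p$ has total belief at least $1-n/g>\gamma_0$, so $|S_p|\ge k$.
Hence the mechanism $g$-respects $W$.

Now take the mechanism in (c) for the uniform prior and a rational $\eta\in(0,1)$ with $1-(1-\eta)/n\le\gamma$.
Almost surely, all types with positive limit belief win, so every type wins almost surely by (\ref{eq:density}).
Each user has at least $k$ such types, and each of them has belief at least $(1-\eta)/n$.
Any $k-1$ types miss one of them, so the mechanism is $(k,\gamma)$-anonymous.

A single user can again keep her messages private.
The limit belief given the play is the conditional expectation of the limit belief given the transcript, so the bound $\gamma$ is preserved.
Optimality follows from Example~\ref{ex:star}.
\qed
\end{proof}

Theorems~\ref{thm:ind} and~\ref{thm:anon} extend to arbitrary $\omega$-regular objectives.
One takes the product of the arena with deterministic Muller automata for the objectives.
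This changes neither the available strategies nor the number of types.

\begin{theorem}\label{thm:complexity}
Deciding whether a privacy game has a $K$-indistinguishable mechanism for some finite $K$ is $\PSPACE$-complete.
Hardness holds for one user with B\"uchi objectives, with or without messages.
Deciding whether it has a $(k,\gamma)$-anonymous mechanism for a given $k$ and some $\gamma<1$ is in $\PSPACE$.
Both problems are solvable in polynomial time for B\"uchi objectives when $|\Theta|$ is fixed.
\end{theorem}
\begin{proof}
By the last two proofs, each problem asks whether $v_0\in\Win_\Theta$
for a specification in which every $W_S$ has a formula computable in polynomial time.
To compute $\Win_S$, enumerate the users $p$ and the nonempty sets $A\subsetneq S_p$ one at a time.
For each of them, compute $\Win_{S[p\mapsto A]}$ recursively and update the sets $\Cov^S_\theta$.
Then solve $\Gamma_S$ by Theorem~\ref{thm:muller}.
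The recursion has depth at most $N$, and each level uses polynomial space.

If $N$ is fixed and all $O_\theta$ are B\"uchi objectives, there is a fixed number of supports.
The winning condition of each $\Gamma_S$ is then a Boolean combination of at most $2N$ B\"uchi objectives,
so Theorem~\ref{thm:muller} gives polynomial time.
Hardness is proved in the Appendix.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We studied the privacy of winning objectives against an adversary who takes part in the game and knows the mechanism.
In finite turn-based games with Muller objectives, such an adversary may be able to force an unbounded likelihood ratio between two candidates.
If he cannot, the users can hold him to any ratio above $n-1$, a bound that is already needed against a passive observer.
The two cases can be distinguished in polynomial space, and a finite-state mechanism can be computed in the second.

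For several users, our theorems rely on public messages, which tell the other users that a support has changed.
We do not know whether the dichotomy holds for several users without messages.
We have also not determined the best ratio for an individual game.
Our results show that its infimum is either infinite or between $1$ and $n-1$, and they decide which is the case.

\appendix
\section*{Appendix}

We prove the lower bound in Theorem~\ref{thm:complexity}.

\begin{proposition}
Deciding whether a $K$-indistinguishable mechanism exists for some finite $K$ is $\PSPACE$-hard
for one user with B\"uchi objectives and $R=\Theta$, with or without messages.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:ind}, messages do not affect the answer for one user.
We reduce from the truth of a quantified Boolean formula $\mathsf Q_1x_1\cdots\mathsf Q_mx_m.\,\varphi$,
where $\varphi$ is a nonempty conjunction of nonempty clauses. This problem is $\PSPACE$-complete~\cite{SM73}.

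The types are the $2m$ literals and one further type $*$.
For each set $A$ of one or two types, there is a sink $y_A$, which belongs to the adversary and has only a self-loop.
Let $O_\theta=\Buchi(\{y_A\mid\theta\in A\})$.
The other vertices are as follows, and $q_1$ is initial.
\begin{itemize}
\item For $i\le m$, the vertex $q_i$ belongs to the user if $\mathsf Q_i=\exists$, and to the adversary otherwise.
Its successors are $d_{x_i}$ and $d_{\neg x_i}$. Moving to $d_l$ represents making the literal $l$ false.
\item For a literal $l$ of $x_i$, the user vertex $d_l$ has successors $y_{\{l\}}$ and $a_l$.
The adversary vertex $a_l$ has successors $z_l$ and $q_{i+1}$.
The user vertex $z_l$ has successors $y_{\{\theta\}}$ for all types $\theta\ne l$.
\item The adversary vertex $q_{m+1}$ has a successor $z_F$ for each clause $F$.
The user vertex $z_F$ has successors $y_{\{l,\theta\}}$ for all $l\in F$ and $\theta\in\Theta$.
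\end{itemize}
This game has polynomial size.
By the proof of Theorem~\ref{thm:ind}, it suffices to show that the formula is true
if and only if $q_1\in\Win_\Theta$ for the specification (\ref{eq:spec}).

The arena is acyclic apart from the sinks, so the definition of $\Win_S$ reduces to three rules.
A sink $y_A$ is in $\Win_S$ if and only if $S=A$.
Any other adversary vertex is in $\Win_S$ if and only if all its successors are.
A user vertex is in $\Win_S$ if and only if $S$ is a union of nonempty sets $A$ for each of which some successor is in $\Win_A$.
In particular,
\[
 z_l\in\Win_S\iff l\notin S,\qquad z_F\in\Win_S\iff S\cap F\ne\varnothing .
\]
For an assignment $\alpha$ to $x_1,\dots,x_{i-1}$, let $S_\alpha$ consist of all types except the literals made false by $\alpha$.
We prove two statements by downward induction on $i$.
\begin{enumerate}
\item If the remaining formula is true under $\alpha$, then $q_i\in\Win_{S_\alpha}$.
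\item If it is false under $\alpha$, then $q_i\notin\Win_S$ for every $S$ with $*\in S\subseteq S_\alpha$.
\end{enumerate}
For $i=m+1$, both follow from the rule for $z_F$.
Let $i\le m$, let $l$ be a literal of $x_i$, and let $\alpha_l$ extend $\alpha$ by making $l$ false.
Then $S_{\alpha_l}=S_\alpha\setminus\{l\}$.

Suppose that the remaining formula is true under $\alpha_l$.
Both successors of $a_l$ lie in $\Win_{S_{\alpha_l}}$, so $a_l$ does too.
Since $S_\alpha=S_{\alpha_l}\cup\{l\}$, we get $d_l\in\Win_{S_\alpha}$.

Suppose that it is false under $\alpha_l$, and let $*\in S\subseteq S_\alpha$.
If $l\in S$, then $z_l\notin\Win_S$. If $l\notin S$, then $q_{i+1}\notin\Win_S$ by induction.
So $a_l\notin\Win_S$ for every such $S$.
The only other successor of $d_l$ is $y_{\{l\}}$, which cannot cover $*$.
Hence $d_l\notin\Win_S$ for every such $S$.

Applying the rule for $q_i$ to these two facts gives both statements, for either quantifier.
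The case $i=1$ proves the proposition.
\qed
\end{proof}

\end{document}
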